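\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Cheaper Breakups: Off-the-Grid Blind Demixing Below the Atomic Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many devices send short, linearly encoded messages over unknown multipath channels, and one antenna observes the sum. Device $i$ has a message of length $k_i$ and a channel with $s_i$ paths whose delays lie on a continuum. The known guarantees for recovering all messages and channels require at least order $\sum_i s_ik_i$ samples, and we show that atomic norm minimization cannot do with fewer. We give a different semidefinite program, of polynomial size, that achieves exact recovery from order $\sum_i(k_i+s_i\sqrt{k_i})$ samples, up to logarithmic factors. This rate holds when the channels are spectrally flat, as they are with high probability for random path phases. It matches the number of unknowns when $s_i\le\sqrt{k_i}$. A hierarchy of larger convex programs reaches order $\sum_i(s_i+k_i)$, up to logarithmic factors, for all $s_i$ and $k_i$. The received powers are arbitrary, and the receiver need not know which devices are active.
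\end{abstract}

\section{Introduction}
A sensor in the Internet of Things (IoT) typically wakes up, sends a few symbols, and falls silent again. A pilot sequence for estimating its channel can cost as much as the message. One would therefore like the receiver to separate simultaneous transmissions and learn their channels from the data alone. The question is how much bandwidth this takes when the receiver must also be computationally efficient.

With $r$ devices, the received waveform is
\begin{equation}\label{eq:model}
y(t)=\sum_{i=1}^r (h_i*x_i)(t),
\end{equation}
where $h_i$ is a train of at most $s_i$ Dirac spikes at unknown real delays and $x_i$ encodes an unknown message of length $k_i$. Daei, Razavikia, Skoglund, Fodor and Fischione \cite{daei} call the recovery of all channels and messages \emph{off-the-grid blind deconvolution and demixing} (OBDD). Their main theorem concerns random codebooks of coherence $\mu_+$ and random messages. It states that atomic norm minimization (ANM) succeeds with probability $1-\delta$ from $N$ frequency samples if
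\begin{equation}\label{eq:old}
N\gtrsim\mu_+\frac{k_+}{k_-}\Big(\sum_i s_ik_i\Big)
\log\Big(1+\frac{c\mu_+^2\sum_is_ik_i}{\mu_-}\Big)
\log\Big(\frac{N\sum_is_ik_i}{\delta}\Big)\log^2\Big(\frac{Nk_+}{\delta}\Big).
\end{equation}
Here $k_+$ and $k_-$ are the largest and smallest message lengths, and $\mu_-\le\mu_+$ is a lower coherence parameter. They call $\sum_is_ik_i$ the \emph{atomic} degrees of freedom (DoF) and $\sum_i(s_i+k_i-1)$ the \emph{independent factor} DoF, and they note that no convex method is known to reach the second. We show that the atomic DoF is not a limit for semidefinite programming.

\subsection{Related Works}
For one user, Chi \cite{chi} proved recovery by ANM from order $s^2k^2$ samples, up to logarithms. Yang, Tang and Wakin \cite{yang} obtained $sk$ for random messages, and the vectorized Hankel lift \cite{vhl} gives $sk$ for fixed messages. Two users are treated in \cite{lichi} with known waveforms and in \cite{vargas} with unknown ones. For $r$ users, besides \eqref{eq:old}, Wang et al.\ \cite{wang} state a bound of order $rsk\log(kN)$ for the Hankel lift, and \cite{chen} studies a gradient method. All of these guarantees for unknown waveforms grow at least as the product of sparsity and message length.

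Additive bounds are known when each channel lies in a known subspace, which here would mean known delays \cite{arr,ling,jung}. They depend on a spectral flatness parameter, and so do ours. Lee et al.\ \cite{lee} obtain an additive bound for one user by a nonconvex method, for signals that are sparse in finite random dictionaries and have dominant coefficients.

After lifting, each user contributes a matrix that is both sparse and of rank one. Sums of the usual norms essentially exploit only one of the two structures \cite{oymak}. Norms that exploit both are studied in \cite{richard,mcrae}, but they are not known to be tractable. Our penalty builds on the relaxation of Bach, Mairal and Ponce \cite{bach}, which applies a trace and an entrywise $\ell_1$ penalty to the Gram matrix of one factor, as in sparse principal component analysis (PCA) \cite{daspremont}. The quantity $s\sqrt k$ corresponds to the threshold of that relaxation in sparse PCA \cite{berthet}. Our hierarchy parallels the tradeoffs between time and samples in \cite{koiran,ding}.

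\subsection{Contributions and Key Differences to Prior Works}
\begin{enumerate}
\item One semidefinite program (SDP) of polynomial size solves OBDD from order $\sum_i(k_i+s_i\sqrt{k_i})$ samples, up to logarithms, for spectrally flat channels (Theorem~\ref{thm:main} and Corollary~\ref{cor}). The theorem also covers every other channel, with a bound that is never of larger order than \eqref{eq:old} in the setting of \cite{daei} (Remark~\ref{rem:compare}).
\item Level $m$ of a convex hierarchy needs order $\sum_i(k_i+s_i+s_i\sqrt{k_i/m})$ samples for such channels, up to logarithms (Theorem~\ref{thm:hier}). It reaches the independent factor DoF at a cost exponential in $m$.
\item In both results the sum runs only over the active users, who are unknown to the receiver. There is no condition on the received powers, and recovery is stable under noise.
\item ANM fails almost surely when $N\le\sum_is_i(k_i-1)$, so the program has to be changed. No decoder can avoid the dependence on flatness (Proposition~\ref{prop:converse}).
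\end{enumerate}

The proof does not construct a random dual polynomial. It bounds a weighted $\ell_1$ norm of the measurements from below, in the spirit of the small-ball method \cite{mendelson,tropp}. Projecting the random signs onto a subspace is an idea from $\ell_1$ embeddings \cite{talagrand,cohen}, and the weights come from the Rubio de Francia iteration of harmonic analysis \cite{rubio}. The new ingredients are a finite SDP that is tight at off-grid delays and a way of combining these tools for the structured multi-user measurements.

\subsection{Applications}
In grant-free access, the number of registered devices may far exceed $N$; it enters our bounds only through a logarithm. In integrated sensing and communications \cite{daei,vargas}, each path is a scatterer to be located. Up to logarithms, an extra scatterer costs $\sqrt{k_i}$ samples here, compared with $k_i$ for ANM.

\subsection{Outline}
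Section~\ref{sec:problem} gives the model, Section~\ref{sec:method} the programs, and Section~\ref{sec:guarantee} the guarantees. Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendices.

\subsection{Notation}
We write $X^*$ for the conjugate transpose, $\langle X,Y\rangle=\tr(X^*Y)$, $\|X\|$ for the spectral norm, and $\|X\|_F$ for the Frobenius norm of a matrix or a tuple of matrices. The standard basis vectors are $e_n$, $\mathrm j=\sqrt{-1}$, and $\sgn c=c/|c|$. For a random variable, $\|Y\|_{L^t}=(\E|Y|^t)^{1/t}$. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$.

\section{Problem Formulation}\label{sec:problem}
Let $N=4M+1$ with $M\ge64$. Vectors in $\C^N$ are indexed by $n=-2M,\dots,2M$, and
\[
a(\tau)=N^{-1/2}\big(e^{-\mathrm j2\pi n\tau}\big)_n,\qquad\tau\in[0,1).
\]
An unknown nonempty set $\I\subseteq\{1,\dots,r\}$ of users is active. An active user has a message $f_i\in\C^{k_i}$ with $\|f_i\|_2=1$ and a frequency response
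\[
h_i=\sum_l c_l^i\,a(\tau_l^i)
\]
with at least one and at most $s_i$ paths, all with nonzero gains. As in \cite{daei}, the delays of any one user are at wrap-around distance at least $1/M$ from each other. Delays of different users may coincide.

User $i$ has a known codebook with rows $(b_n^i)^T$, where $b_n^i\in\C^{k_i}$. Sampling \eqref{eq:model} in frequency gives $y_n=\sum_{i\in\I}h_{i,n}\,f_i^Tb_n^i$. Put $H_i=h_if_i^T\in\C^{N\times k_i}$ for $i\in\I$ and $H_i=0$ otherwise. Then $y=\B(H)$, where
\[
\B(Z)_n=\sum_{i=1}^r e_n^TZ_i\,b_n^i,\qquad Z=(Z_1,\dots,Z_r).
\]
To allow noise, we assume only that $\|y-\B(H)\|_2\le\eta$. The tuple $H$ determines $\I$, and it determines $h_i$ and $f_i$ up to an unavoidable phase factor. The delays and gains then follow from $h_i$ \cite{cfg}. When all users are active, this is the model of \cite{daei} up to transposition and normalization.

\section{Proposed Method}\label{sec:method}
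The atomic norm of a matrix or vector with $N$ rows is
\[
\|X\|_\A=\min\Big\{\sum_l\|v_l\|_2:\ X=\sum_la(\tau_l)v_l^*\Big\}.
\]
Its dual norm is $\sup_\tau\|W^*a(\tau)\|_2$, and it has a semidefinite representation \cite{yangxie}. ANM minimizes $\sum_i\|Z_i\|_\A$. This lets every path carry its own vector $v_l$, whereas all paths of a user carry the same message. To use that fact, we introduce a variable $P$ that stands for $hh^*$ and constrain it to be sparse in the delay domain.

Let
\[
\mathcal T=\{l/(4N):0\le l<4N\},\qquad
\mathcal D=\{\pm a(\tau),\ \pm\mathrm j\,a(\tau):\tau\in\mathcal T\}.
\]
Define $\mathcal C_1$ as the set of pairs $(P,T)$ of Hermitian $N\times N$ matrices for which there are positive semidefinite Toeplitz matrices $T_z$, $z\in\mathcal D$, with
\begin{equation}\label{eq:C1}
T=\sum_{z\in\mathcal D}T_z,\qquad P\preceq T,\qquad P=3\sqrt N\sum_{z\in\mathcal D}T_ze_0z^*.
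\end{equation}
For $m\ge2$, define $\mathcal C_m$ as the convex cone generated by the pairs
\begin{equation}\label{eq:Cm}
\Big(\frac1{m(m-1)}\sum_{l\ne l'}\alpha_l\alpha_{l'}^*,\ \ \frac1m\sum_{l}\alpha_l\alpha_l^*\Big),
\end{equation}
where each of $\alpha_1,\dots,\alpha_m$ is a unimodular multiple of some $a(\tau)$. All these cones are closed. Set
\begin{equation}\label{eq:norm}
\|X\|_{m,s}=\min\left\{\frac12\Big(\tr V+\tr P+\frac{\tr T}s\Big):\
\begin{bmatrix}P&X\\X^*&V\end{bmatrix}\succeq0,\ (P,T)\in\mathcal C_m\right\}
\end{equation}
and $\Phi_i(X)=\|X\|_{m,s_i}+s_i^{-1/2}\|X\|_\A$. With weights $d_i>0$ specified in Section~\ref{sec:guarantee}, the receiver solves
\begin{equation}\label{eq:program}
\min_Z\ F(Z):=\sum_{i=1}^r\sqrt{d_i}\,\Phi_i(Z_i)\quad\text{subject to}\quad\|y-\B(Z)\|_2\le\eta.
\end{equation}
For $m=1$ this is an SDP with $O(N^2+k_i^2)$ variables per user. The grid $\mathcal T$ causes no discretization error, because \eqref{eq:C1} can be met exactly for every channel (Lemma~\ref{lem:cones}).

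We next describe how $\Phi_i$ grows around $H_i$. The objects below are used only in the analysis, and we drop the user index. Let
\[
K(t)=\Big[\frac{\sin((M+1)\pi t)}{(M+1)\sin\pi t}\Big]^4=\sum_n\widehat K_ne^{\mathrm j2\pi nt},\qquad
G=N\diag(\widehat K_n),\qquad\kappa=|K''(0)|^{-1/2}\asymp\frac1N.
\]
For an active user, let $U$ have the columns $a(\tau_l)$ followed by the columns $\kappa a'(\tau_l)$, and put
\begin{equation}\label{eq:local}
\Gamma=U^*GU,\quad R=U\Gamma^{-1}U^*G,\quad
\sigma=GU\Gamma^{-1}\begin{bmatrix}\sgn c\\0\end{bmatrix},\quad
u=\frac h{\|h\|_2},\quad\phi=\bar f.
\end{equation}
The matrix $\Gamma$ is invertible by \eqref{eq:cfg} below. The function $a(\tau)^*\sigma$ is the interpolating polynomial of Cand\`es and Fernandez-Granda \cite{cfg}. For an inactive user, set $R,\sigma,u,\phi$ to zero. In both cases let $Q=I-R$, $\Pi_u=I-uu^*$ and $\Pi_\phi=I-\phi\phi^*$. Every $Z\in\C^{N\times k}$ is the sum of a tangent part and a normal part,
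\[
\mathcal PZ=RZ\phi\phi^*+uu^*Z\Pi_\phi,\qquad
\mathcal P^\perp Z=QZ\phi\phi^*+\Pi_uZ\Pi_\phi,
\]
and $\mathcal P^\perp H=0$. Finally, with $p=\min\{m,s\}$, define for Hermitian $E$ and for $W\in\C^{N\times k}$
\[
|E|_p=\sup_{x\ne0}\frac{|x^*Ex|}{p\|x\|_2^2+\|x\|_\A^2},\qquad
\Lambda(W)^2=s\sup_\tau|a(\tau)^*W\phi|^2+\inf_{WW^*=E_1+E_2}\big(\|E_1\|+s|E_2|_p\big),
\]
where $E_1$ and $E_2$ are Hermitian.

\begin{prop}\label{prop:growth}
For each user there is $w\in\C^N$ with $|w_n|^2\lesssim|u_n|^2+|\sigma_n|^2/s$ such that
\[
\G(Z):=\Phi(H+Z)-\Phi(H)-\re(w^*Z\phi)
\]
is nonnegative and satisfies $|\langle W,\mathcal P^\perp Z\rangle|\lesssim\Lambda(W)\,\G(Z)$ for all $W,Z\in\C^{N\times k}$.
\end{prop}
\noindent\emph{Proof.} See Appendix~\ref{app:growth}.

\begin{rem}[Intuition behind Proposition~\ref{prop:growth}]
Let $W$ have independent standard Gaussian entries. The squared dual norm of $s^{-1/2}\|\cdot\|_\A$ at $W$ is about $sk$, which is the atomic DoF. In $\Lambda(W)^2$ we may instead put the diagonal of $WW^*$ into $E_1$, at a cost of about $k$. The other entries have size about $\sqrt k$ and cost about $s\sqrt k$ in $E_2$.
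\end{rem}

\section{Performance Guarantee}\label{sec:guarantee}
Fix $\delta\in(0,1)$, and let $q=\log(rN/\delta)$ and $k_+=\max_{i\le r}k_i$. The active set, channels and messages are fixed independently of the codebooks. We make the following assumptions.
\begin{enumerate}
\item \textbf{Isotropy.} The vectors $b_n^i$ are independent over all $(n,i)$. Each is distributed as a vector $b^i$ with $\E b^i=0$ and $\E b^i(b^i)^*=I$.
\item \textbf{Incoherence.} For some $\mu\ge1$,
\[
\big\|\,\|b^i\|_2\big\|_{L^q}^2\le\mu k_i\quad(i\le r),\qquad
\|f_i^Tb^i\|_{L^q}^2\le\mu\quad(i\in\I).
\]
\item \textbf{Flatness.} For some $\rho$ and all $i\in\I$,
\[
\rho_i:=N\max\big\{\|u_i\|_\infty^2,\ \|\sigma_i\|_\infty^2/s_i\big\}\le\rho.
\]
\end{enumerate}
The zero mean is also used in the proof in \cite{daei}. For codebooks with i.i.d.\ Gaussian or random sign entries, incoherence holds with $\mu\lesssim q$ for every message. The first term in $\rho_i$ is the peak-to-average power ratio of the channel, and the second is its analogue for the phases of the gains. We always have $1\le\rho_i\lesssim s_i$ (Lemma~\ref{lem:kernel}), so the third assumption excludes no channel.

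\begin{thm}\label{thm:main}
Let $m=1$ and $d_i=\min\{s_i,\mu\rho\}\,k_i+s_i\sqrt{k_i}+\mu s_i$. There is an absolute constant $C$ such that, if
\begin{equation}\label{eq:main}
N\ge C\mu q\Big(\rho k_++\sum_{i\in\I}d_i\Big),
\end{equation}
then the following holds with probability at least $1-\delta$. When $\eta=0$, the tuple $H$ is the unique solution of \eqref{eq:program}. More generally, for all $\eta,\vartheta\ge0$, every feasible $\widehat H$ with $F(\widehat H)\le F(H)+\vartheta$ satisfies
\begin{equation}\label{eq:stable}
\|\widehat H-H\|_F\le C\sqrt{\mu k_+N}\,(\eta+\vartheta).
\end{equation}
\end{thm}

\begin{thm}\label{thm:hier}
Let $m\ge2$ and $d_i=\mu\rho k_i+s_i\sqrt{\mu\rho k_i/m}+\mu s_i$. The conclusions of Theorem~\ref{thm:main} hold if
\begin{equation}\label{eq:hier}
N\ge C\mu q^4\Big(\rho k_++\sum_{i\in\I}d_i\Big).
\end{equation}
\end{thm}
\noindent\emph{Proof.} Both theorems are proved in Appendix~\ref{app:main}.

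\begin{cor}\label{cor}
Assume isotropy. As in \cite{daei}, let $\|b^i\|_\infty^2\le\mu_+$ almost surely, and let the messages be uniform on the complex unit sphere. Let the phases of the path gains be independent and uniform, with arbitrary fixed magnitudes and separated delays. Assume that codebooks, messages and phases are independent. Take $\mu=C_0\mu_+q$ and $\rho=C_0q$ for a suitable absolute constant $C_0$. For $\eta=0$, program \eqref{eq:program} recovers $H$ exactly with probability at least $1-3\delta$ if
\begin{align}
N&\ge C\mu_+^2q^4\Big(k_++\sum_{i\in\I}\big(k_i+s_i\sqrt{k_i}\big)\Big)&&(m=1),\label{eq:cor1}\\
N&\ge C\mu_+^2q^7\Big(k_++\sum_{i\in\I}\big(k_i+s_i+s_i\sqrt{k_i/m}\big)\Big)&&(m\ge2).\label{eq:cor2}
\end{align}
\end{cor}
\noindent\emph{Proof.} See Appendix~\ref{app:cor}.

The next result shows that neither the change of program nor the flatness parameter can be avoided.

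\begin{prop}\label{prop:converse}
Let all users be active and let $\eta=0$.
\begin{enumerate}
\item[(a)] Suppose that user $i$ has exactly $s_i$ paths and that all codebook entries are independent with non-atomic laws. If $N\le\sum_is_i(k_i-1)$, then almost surely there are no weights $\beta_i>0$ for which $H$ minimizes $\sum_i\beta_i\|Z_i\|_\A$ subject to $\B(Z)=y$.
\item[(b)] For each $s\le M$ there are separated channels with $s_i=s$ and $\rho_i\asymp s$ such that $y$ does not determine $H$ when $N<s(\sum_ik_i-1)$, whatever the codebooks.
\end{enumerate}
\end{prop}
\noindent\emph{Proof.} See Appendix~\ref{app:converse}.

\begin{rem}[Discussion about DoF]
Take $r$ active users with $s_i=s$, $k_i=k$ and random phases, and codebook entries uniform on the unit circle. ANM needs more than $rs(k-1)$ samples. Up to logarithms, the SDP needs $r(k+s\sqrt k)$, which is smaller by a factor of order $\min\{s,\sqrt k\}$ and is of the order of the independent factor DoF when $s\le\sqrt k$. In general, \eqref{eq:cor2} is of that order, up to logarithms, once $m\ge\min\{k_i,s_i^2/k_i\}$ for all $i$.
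\end{rem}

\begin{rem}[Comparison of \eqref{eq:main} with \eqref{eq:old}]\label{rem:compare}
Keep the codebooks and messages of Corollary~\ref{cor}, let all users be active, and let the gains be arbitrary. We may take $\mu=C_0\mu_+q$ and $\rho=Cs_+$, where $s_+=\max_is_i$. Then \eqref{eq:main} follows from
\[
N\ge C\mu_+q^2\Big(s_+k_++\sum_is_ik_i\Big)+C\mu_+^2q^3\sum_is_i.
\]
In the range $\mu_+\le k_+$ considered in \cite{daei}, both $s_+k_+$ and $\mu_+\sum_is_i$ are at most $(k_+/k_-)\sum_is_ik_i$. Also $q\le2\log(N/\delta)$ when $r\le N$. Hence $N\ge C\mu_+(k_+/k_-)(\sum_is_ik_i)\log^3(N/\delta)$ suffices even for the worst channels.
\end{rem}

\begin{rem}[Discussion about computation]
For $m\ge2$, restrict the delays and phases in \eqref{eq:Cm} to grids of spacing $t/N$ and $t$, with $t$ small. This gives an SDP with $(N/t)^{O(m)}$ variables per user, whose objective is at least $F$. By the proofs of Lemmas~\ref{lem:atoms}(c) and~\ref{lem:cones}(b), its objective at $H$ is at most $(1+Ct)F(H)$. Its solution therefore satisfies \eqref{eq:stable} with $\vartheta=CtF(H)$.
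\end{rem}

\section{Conclusion and Future Directions}\label{sec:conclusion}
For spectrally flat channels, an SDP of polynomial size solves OBDD below the atomic DoF, and larger convex programs reach the independent factor DoF up to logarithms. We have not shown that the term $s_i\sqrt{k_i}$ is necessary in polynomial time, nor that the noise factor in \eqref{eq:stable} is sharp. Unlike ANM, the program uses upper bounds on $s_i$, $\mu$ and $\rho$. It is also larger than ANM, and we have not tested it numerically. A faster solver and a version without tuning parameters would be useful.

\appendices
\section{Proof of Proposition~\ref{prop:growth}}\label{app:growth}
\emph{Proof road-map:} Lemmas~\ref{lem:atoms} and~\ref{lem:kernel} show that $1-|a(\tau)^*\sigma|$ controls the atomic norm of $Qa(\tau)$. Lemma~\ref{lem:cones} transfers this to the Gram variable $P$. The proposition then follows from the block constraint in \eqref{eq:norm}.

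\emph{Proof details:} Note that $\|x\|_2\le\|x\|_\A$ and $\|x\|_\infty\le N^{-1/2}\|x\|_\A$ for $x\in\C^N$.

\begin{lem}\label{lem:atoms}
(a) $\sup_\tau|x^*a(\tau)|\le2\max_{\tau\in\mathcal T}|x^*a(\tau)|$ for all $x$.
(b) $\|a'(\tau)\|_\A\le\pi N$ and $\|a''(\tau)\|_\A\le(\pi N)^2$.
(c) The unit ball of $\|\cdot\|_\A$ in $\C^N$ is contained in $3\conv\mathcal D$.
\end{lem}
\begin{proof}
The function $x^*a(\tau)$ is a trigonometric polynomial of degree $2M$. By Bernstein's inequality, differentiation multiplies its sup norm by at most $4\pi M\le\pi N$. This gives (b) by duality. It also gives (a), since every $\tau$ is within $1/(8N)$ of $\mathcal T$ and $\pi/8<1/2$. By (a), $\sup_\tau|x^*a(\tau)|\le2\sqrt2\max_{z\in\mathcal D}\re(x^*z)$. Comparing support functions gives (c).
\end{proof}

We use two published facts, valid for $M\ge64$ and separation $1/M$. They are in \cite[Sec.~2, proofs of Lemmas~2.2--2.4]{cfg}, and the second is restated in \cite[Lemma~2.4]{cfgnoisy}:
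\begin{equation}\label{eq:cfg}
\|I-\Gamma\|_{\infty\to\infty}\le\tfrac12,\qquad
1-|a(\tau)^*\sigma|\gtrsim\min\big\{1,\ N^2\min_l|\tau-\tau_l|^2\big\}.
\end{equation}
Since $\Gamma$ is Hermitian, $\Gamma\succeq I/2$ and $\Gamma^{-1}$ has norm at most $2$ on $\ell_1$ and on $\ell_2$. By \eqref{eq:local}, $a(\tau_l)^*\sigma=\sgn c_l$, so $\sigma^*h=\|c\|_1$. Also $QU=0$, and hence $Qu=0$.

\begin{lem}\label{lem:kernel}
\begin{enumerate}
\item[(a)] $\|R\|\lesssim1$ and $\|Rx\|_\A\lesssim\sqrt s\|x\|_2$. Every row and column of $R$ has squared norm $\lesssim s/N$.
\item[(b)] $\|Qa(\tau)\|_\A\lesssim1-|a(\tau)^*\sigma|$ for all $\tau$.
\item[(c)] For an active user, $\|h\|_2^2\ge\|c\|_2^2/8$, $\|\sigma\|_2^2\lesssim s$ and $1\le\rho_i\lesssim s_i$.
\end{enumerate}
\end{lem}
\begin{proof}
Parts (a) and (b) are trivial for an inactive user, so let the user be active. The sequence $\widehat K_n$ is the self-convolution of a probability vector with entries at most $1/(M+1)$. Hence $0\preceq G\preceq4I$. The large sieve inequality \cite{montgomery} gives $\sum_l|a(\tau_l)^*x|^2\le(1+M/N)\|x\|_2^2$. The vector $\kappa a'(\tau)$ is a fixed bounded diagonal matrix times $a(\tau)$. Therefore
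\begin{equation}\label{eq:U}
\|U\|\lesssim1,\qquad\|U^*e_n\|_2^2\lesssim s/N,\qquad\|Ux\|_\A\lesssim\|x\|_1,
\end{equation}
where the last bound uses Lemma~\ref{lem:atoms}(b). These bounds give (a), since $G$ is diagonal and $U$ has at most $2s$ columns.

Up to sign, the entries of $U^*Ga(\tau)$ are $K(\tau-\tau_l)$ and $\kappa K'(\tau-\tau_l)$. The formula for $K$ gives $|K(t)|+\kappa|K'(t)|\lesssim(1+N|t|)^{-3}$ for $|t|\le1/2$. By separation, $\|U^*Ga(\tau)\|_1\lesssim1$. Thus $\|Ra(\tau)\|_\A\lesssim1$, and so $\|Qx\|_\A\lesssim\|x\|_\A$ for all $x$. For the nearest delay $\tau_l$,
\[
Qa(\tau)=Q\big(a(\tau)-a(\tau_l)-(\tau-\tau_l)a'(\tau_l)\big).
\]
Taylor's formula and Lemma~\ref{lem:atoms}(b) give $\|Qa(\tau)\|_\A\lesssim\min\{1,N^2|\tau-\tau_l|^2\}$. Now (b) follows from \eqref{eq:cfg}.

For (c), $4\|h\|_2^2\ge h^*Gh\ge\|c\|_2^2/2$. Hence $1\le N\|u\|_\infty^2\le\|c\|_1^2/\|h\|_2^2\le8s$. By \eqref{eq:U}, $\|\sigma\|_2^2\lesssim s$ and $|\sigma_n|^2\lesssim s^2/N$.
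\end{proof}

\begin{lem}\label{lem:cones}
Let $m\ge1$ and $\chi(T)=\tr T-\sigma^*T\sigma$.
\begin{enumerate}
\item[(a)] If $(P,T)\in\mathcal C_m$, then $P\preceq T$ and $\chi(T)\ge0$.
\item[(b)] If $h=\sum_lc_la(\tau_l)$, then $(hh^*,T)\in\mathcal C_m$ for some $T$ with $\tr T=\|c\|_1^2$.
\item[(c)] If $(P,T)\in\mathcal C_m$, $P\succeq0$ and $E$ is Hermitian, then
\begin{equation}\label{eq:cone}
|\tr(EQPQ^*)|\le|E|_p\big(p\tr(QPQ^*)+C\chi(T)\big).
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
\emph{The case $m=1$.} By the Carath\'eodory--Toeplitz theorem, the positive semidefinite Toeplitz matrices are exactly the matrices $T_z=\int aa^*\,d\nu_z$ with $\nu_z$ a finite nonnegative measure on $[0,1)$. Put $\nu=\sum_z\nu_z$. Since $a(\tau)^*e_0=N^{-1/2}$,
\[
P=3\sum_z\int a(\tau)z^*\,d\nu_z(\tau),\qquad
\chi(T)=\int\big(1-|a^*\sigma|^2\big)\,d\nu\ge\int\big(1-|a^*\sigma|\big)\,d\nu\ge0.
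\]
This gives (a).

For (b), Lemma~\ref{lem:atoms}(c) gives probability vectors $(\gamma_{l,z})_z$ with $\overline{\sgn c_l}\,h=3\|c\|_1\sum_z\gamma_{l,z}z$. Let $\nu_z$ put mass $\|c\|_1|c_l|\gamma_{l,z}$ at $\tau_l$. Then
\[
3\sum_z\int a(\tau)z^*\,d\nu_z=\sum_l|c_l|\,a(\tau_l)\big(\overline{\sgn c_l}\,h\big)^*=hh^*,\qquad
T=\|c\|_1\sum_l|c_l|\,a(\tau_l)a(\tau_l)^*,
\]
and $hh^*\preceq T$ by Cauchy--Schwarz.

For (c), polarization gives $|x^*Ex'|\le8|E|_1\|x\|_\A\|x'\|_\A$. By Lemma~\ref{lem:kernel}(b),
\[
|\tr(EQPQ^*)|\lesssim|E|_1\sum_z\|Qz\|_\A\int\|Qa(\tau)\|_\A\,d\nu_z\lesssim|E|_1\,\chi(T).
\]

\emph{The case $m\ge2$.} For a generator \eqref{eq:Cm}, let $\alpha=\frac1m\sum_l\alpha_l$. Then
\[
P=\frac m{m-1}\alpha\alpha^*-\frac1{m-1}T,\qquad\alpha\alpha^*\preceq T,\qquad
\chi(T)=\frac1m\sum_l\big(1-|\alpha_l^*\sigma|^2\big),
\]
which gives (a). For (b), draw $\alpha_1,\dots,\alpha_m$ independently, each equal to $\sgn(c_l)a(\tau_l)$ with probability $|c_l|/\|c\|_1$, and take $\|c\|_1^2$ times the expectation of \eqref{eq:Cm}.

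The left side of \eqref{eq:cone} is sublinear in $(P,T)$ and the right side is linear. It therefore suffices to prove \eqref{eq:cone} for every generator, whether or not its $P$ is semidefinite. Put $x=Q\alpha$, $x_l=Q\alpha_l$ and $\beta=\frac1m\sum_l\|x_l\|_\A^2$. Then $\|x\|_\A^2\le\beta$, and $\beta\lesssim\chi(T)$ by Lemma~\ref{lem:kernel}(b). Moreover,
\[
QPQ^*=\frac m{m-1}xx^*-\frac1{m(m-1)}\sum_lx_lx_l^*,
\qquad\text{so}\qquad
\frac m{m-1}\|x\|_2^2\le\tr(QPQ^*)+\frac\beta{m-1}.
\]
Since $p\le m$, it follows that
\[
|\tr(EQPQ^*)|\le|E|_p\Big(\frac m{m-1}\big(p\|x\|_2^2+\beta\big)+\frac{p+1}{m-1}\beta\Big)
\le|E|_p\big(p\tr(QPQ^*)+7\beta\big).\qedhere
\]
\end{proof}

We now prove the proposition. Let $\theta=\|c\|_1/(\sqrt s\|h\|_2)$ for an active user and $\theta=0$ otherwise. Put
\[
\widetilde w=\frac{u+\theta\sigma/\sqrt s}{\sqrt{1+\theta^2}},\qquad w=\widetilde w+\frac\sigma{\sqrt s}.
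\]
The bound on $|w_n|$ is immediate. For $X=H+Z$, define
\[
\Delta_0=s^{-1/2}\big(\|X\|_\A-\re(\sigma^*X\phi)\big),\qquad
\Delta_1=\|X\|_{m,s}-\re(\widetilde w^*X\phi).
\]

Take an optimal atomic decomposition $X=\sum_la(t_l)v_l^*$. By Lemma~\ref{lem:kernel}(b),
\[
\sqrt s\,\Delta_0\ge\sum_l\|v_l\|_2\big(1-|a(t_l)^*\sigma|\big)\gtrsim\|QX\phi\|_\A.
\]
Thus $\Delta_0\ge0$ and
\begin{equation}\label{eq:first}
|\langle W,QX\phi\phi^*\rangle|=|(W\phi)^*QX\phi|\lesssim\Lambda(W)\Delta_0.
\end{equation}

Next, take $(P,T,V)$ optimal in \eqref{eq:norm}. The block constraint gives $2\re(\widetilde w^*X\phi)\le\widetilde w^*P\widetilde w+\phi^*V\phi$, and Cauchy--Schwarz gives $\widetilde w\widetilde w^*\preceq uu^*+\sigma\sigma^*/s$. Since $0\preceq P\preceq T$,
\begin{equation}\label{eq:gap}
2\Delta_1\ge\tr(\Pi_\phi V)+\tr(\Pi_uP)+\chi(T)/s,
\end{equation}
and all three terms are nonnegative. Factoring the block matrix as a Gram matrix and applying Cauchy--Schwarz gives
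\begin{equation}\label{eq:cs}
|\langle W,\Pi_uX\Pi_\phi\rangle|^2\le\tr(WW^*\Pi_uP\Pi_u)\,\tr(\Pi_\phi V).
\end{equation}
Since $Qu=0$, we have $Q\Pi_u=Q$ and $\Pi_u=Q+R\Pi_u$. Hence $\Pi_uP\Pi_u\preceq2P_1+2P_2$, where
\[
P_1=QPQ^*=Q(\Pi_uP\Pi_u)Q^*,\qquad P_2=R(\Pi_uP\Pi_u)R^*.
\]
By Lemma~\ref{lem:kernel}(a) and \eqref{eq:gap}, $\tr P_1+\tr P_2\lesssim\Delta_1$.

Let $WW^*=E_1+E_2$. Then $|\tr(E_1(P_1+P_2))|\lesssim\|E_1\|\Delta_1$. By \eqref{eq:cone}, \eqref{eq:gap} and $p\le s$, we have $|\tr(E_2P_1)|\lesssim s|E_2|_p\Delta_1$. Writing $\Pi_uP\Pi_u=\sum_lx_lx_l^*$ and using Lemma~\ref{lem:kernel}(a),
\[
|\tr(E_2P_2)|\le|E_2|_p\sum_l\big(p\|Rx_l\|_2^2+\|Rx_l\|_\A^2\big)\lesssim s|E_2|_p\Delta_1.
\]
Inserting these bounds in \eqref{eq:cs} gives
\begin{equation}\label{eq:second}
|\langle W,\Pi_uX\Pi_\phi\rangle|\lesssim\Lambda(W)\Delta_1.
\end{equation}

It remains to show that $\Delta_0=\Delta_1=0$ at $X=H$. This is clear for an inactive user. For an active user, $\|H\|_\A\le\|c\|_1=\sigma^*H\phi$, so $\Delta_0=0$. In \eqref{eq:norm}, use $t$ times the pair from Lemma~\ref{lem:cones}(b) together with $V=\phi\phi^*/t$, and optimize over $t>0$. This gives
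\[
\|H\|_{m,s}\le\big(\|h\|_2^2+\|c\|_1^2/s\big)^{1/2}=\widetilde w^*H\phi,
\]
so $\Delta_1=0$. Therefore $\Phi(H)=\re(w^*H\phi)$, and $\G(Z)=\Delta_0+\Delta_1$ for every $Z$. Since $\mathcal P^\perp X=\mathcal P^\perp Z$, the proposition follows from \eqref{eq:first} and \eqref{eq:second}.\qed

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:hier}}\label{app:main}
\emph{Proof road-map:} We choose deterministic weights $\omega_n$ and bound $\sum_n\omega_n|\B(Z)_n|$ from below. Its mean dominates a norm $\|Z\|_\omega$. Its fluctuation reduces to a linear form $\langle\Xi,Z\rangle$ with random signs. We bound the tangent part of this form by a small multiple of $\|Z\|_\omega$, and the normal part by Proposition~\ref{prop:growth}.

\emph{Proof details:} Let $\bar q=q$ if $m=1$ and $\bar q=q^4$ if $m\ge2$. Put
\[
D=\sum_{i\in\I}d_i,\qquad\epsilon^2=\frac{\mu\bar q\,(\rho k_++D)}N.
\]
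By \eqref{eq:main} or \eqref{eq:hier}, we may assume that $\epsilon$ is below any given absolute constant. In particular, $\mu k_+\le N\le e^q$. Also $q>4$. In both theorems
\begin{equation}\label{eq:d}
d_i\ge\mu s_i,\qquad d_i\ge\min\{s_i,\mu\rho\}k_i,\qquad\text{and}\qquad d_i\gtrsim\rho_ik_i\ \ (i\in\I).
\end{equation}

\subsection{Probabilistic tools}
Let $\xi_n$ be independent random signs, independent of the codebooks, and let $t\in\{q/2,q\}$.
\begin{enumerate}
\item[(T1)] For at most $16(rN)^2$ random variables, $\|\max_l|Y_l|\|_{L^t}\lesssim\max_l\|Y_l\|_{L^t}$. This follows by bounding the maximum of the $t$-th powers by their sum.
\item[(T2)] The Khintchine and Bonami inequalities \cite{lt}: for complex coefficients,
\[
\Big\|\sum_n\xi_nx_n\Big\|_{L^t}\lesssim\sqrt t\,\|x\|_2,\qquad
\E\Big|\sum_n\xi_nx_n\Big|\gtrsim\|x\|_2,\qquad
\Big\|\sum_{n\ne n'}\xi_n\xi_{n'}X_{nn'}\Big\|_{L^t}\lesssim t\|X\|_F.
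\]
\item[(T3)] Rosenthal inequalities \cite[Thm.~A.1]{cgt}: for independent symmetric scalars $Y_n$,
\[
\Big\|\sum_nY_n\Big\|_{L^t}\lesssim\Big(t\sum_n\E|Y_n|^2\Big)^{1/2}+t\,\big\|\max_n|Y_n|\big\|_{L^t},
\]
and for independent positive semidefinite $k\times k$ matrices $Y_n$,
\[
\Big\|\,\big\|\textstyle\sum_nY_n\big\|\,\Big\|_{L^t}\lesssim\big\|\sum_n\E Y_n\big\|+(t+\log k)\big\|\max_n\|Y_n\|\big\|_{L^t}.
\]
\item[(T4)] Symmetrization and contraction \cite[Lemma~6.3 and Thm.~4.12]{lt}: for independent random real-valued linear functionals $\ell_n$ and a bounded deterministic set $\mathcal Z$,
\[
\Big\|\sup_{Z\in\mathcal Z}\Big|\sum_n\big(|\ell_n(Z)|-\E|\ell_n(Z)|\big)\Big|\Big\|_{L^t}
\le4\Big\|\sup_{Z\in\mathcal Z}\Big|\sum_n\xi_n\ell_n(Z)\Big|\Big\|_{L^t}.
\]
\item[(T5)] Suprema of chaos \cite[Thms.~1.4 and~3.5]{kmr}: for a bounded symmetric set $\mathcal M$ of matrices,
\[
\Big\|\sup_{X\in\mathcal M}\big|\|X\xi\|_2^2-\|X\|_F^2\big|\Big\|_{L^t}\lesssim\lambda\Big(\lambda+\sup_{\mathcal M}\|X\|_F\Big),\qquad
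\lambda=\gamma_2(\mathcal M)+\sqrt t\,\sup_{\mathcal M}\|X\|.
\]
Here $\gamma_2(\mathcal M)\lesssim\int_0^\infty\sqrt{\log\mathcal N(v)}\,dv$, where $\mathcal N(v)$ is the covering number of $\mathcal M$ at radius $v$ in the spectral norm.
\end{enumerate}

\subsection{Constructing the weights}
Define a vector $\psi$ and a matrix $J$ with nonnegative entries by
\[
\psi_n=\frac DN+\sum_{i\in\I}d_i\Big(|u_{i,n}|^2+\frac{|\sigma_{i,n}|^2}{s_i}\Big),\qquad
J_{nn'}=\sum_{i\in\I}\Big(\mu|(R_i)_{n'n}|^2+k_i|u_{i,n}|^2|u_{i,n'}|^2\Big).
\]
By Lemma~\ref{lem:kernel} and flatness, $\|\psi\|_1\lesssim D$ and $\|\psi\|_\infty\le3\rho D/N$. Every row sum and column sum of $J$ is $\lesssim\sum_{i\in\I}(\mu s_i+\rho_ik_i)/N$. By \eqref{eq:d}, these sums are at most $\gamma:=CD/N$. So $J$ has norm at most $\gamma$ on both $\ell_1$ and $\ell_\infty$. Define $\omega_n>0$ by
\[
(\omega_n^2)_n=\sum_{l\ge0}(2\gamma)^{-l}J^l\psi.
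\]
Then
\begin{equation}\label{eq:omega}
\omega_n^2\ge\psi_n,\qquad\|\omega\|_2^2\lesssim D,\qquad\|\omega\|_\infty^2\lesssim\frac{\rho D}N,\qquad
\sum_{n'}J_{nn'}\omega_{n'}^2\le2\gamma\,\omega_n^2\lesssim\frac DN\,\omega_n^2.
\end{equation}

\subsection{A weighted $\ell_1$ norm}
For a fixed tuple $Z$, put
\[
\zeta_{i,n}=\E|e_n^TZ_ib^i|,\qquad\zeta_n=\Big(\sum_{i=1}^r\zeta_{i,n}^2\Big)^{1/2},\qquad\|Z\|_\omega=\sum_n\omega_n\zeta_n.
\]
The terms $e_n^TZ_ib_n^i$ of $\B(Z)_n$ are independent and centered. Symmetrization, (T2) and Jensen's inequality give
\begin{equation}\label{eq:mean}
\E|\B(Z)_n|\gtrsim\E\Big(\sum_i|e_n^TZ_ib_n^i|^2\Big)^{1/2}\ge\zeta_n.
\end{equation}

For $v\in\C^{k_i}$, write $[v]_i=\|v^*b^i\|_{L^q}$, where the expectation is over $b^i$ only. We claim that
\begin{equation}\label{eq:dual}
|e_n^TZ_iv|\lesssim[v]_i\,\zeta_{i,n}.
\end{equation}
To see this, scale the row $e_n^TZ_i$ to unit length and let $Y=e_n^TZ_ib^i$. Then $\|Y\|_{L^2}=1$ and $\|Y\|_{L^4}^2\le\mu k_i\le e^q$. H\"older's inequality gives $1\le\|Y\|_{L^1}\|Y\|_{L^4}^2$, so $\|Y\|_{L^1}\ge e^{-q}$. With $q'=q/(q-1)$, interpolation gives
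\[
\|Y\|_{L^{q'}}\le\|Y\|_{L^1}^{1-2/q}\|Y\|_{L^2}^{2/q}\le e^2\|Y\|_{L^1}.
\]
By isotropy, $e_n^TZ_iv=\E[Y\,(b^i)^*v]$, and one more use of H\"older's inequality proves \eqref{eq:dual}.

We record two consequences. Taking $v=Z_i^*e_n$ gives $\|Z_i^*e_n\|_2\lesssim\sqrt{\mu k_i}\,\zeta_{i,n}$. Since $\omega_n^2\ge D/N$,
\begin{equation}\label{eq:frob}
\|Z\|_F\lesssim\sqrt{\mu k_+N/D}\ \|Z\|_\omega.
\end{equation}
Taking $v=\phi_i$, for which $[\phi_i]_i\le\sqrt\mu$, and using Cauchy--Schwarz over $i$ gives
\begin{equation}\label{eq:linear}
\Big|\sum_i\sqrt{d_i}\,w_i^*Z_i\phi_i\Big|\lesssim\sqrt\mu\sum_n\sqrt{\psi_n}\,\zeta_n\le\sqrt\mu\,\|Z\|_\omega.
\end{equation}

Finally, define
\[
\Xi_i=\sum_n\xi_n\omega_ne_n(b_n^i)^*,\qquad\text{so that}\qquad
\sum_i\langle\Xi_i,Z_i\rangle=\sum_n\xi_n\omega_n\B(Z)_n.
\]

\subsection{Bounding the tangent part}
\begin{lem}\label{lem:tangent}
There is a random variable $A_1$ with $\|A_1\|_{L^q}\lesssim\epsilon$ such that $|\sum_i\langle\Xi_i,\mathcal P_iZ_i\rangle|\lesssim A_1\|Z\|_\omega$ for all $Z$.
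\end{lem}
\begin{proof}
Only active users contribute. With $g_i=R_i^*\Xi_i\phi_i$ and $v_i=\Pi_{\phi_i}\Xi_i^*u_i$,
\[
\langle\Xi_i,\mathcal P_iZ_i\rangle=g_i^*Z_i\phi_i+u_i^*Z_iv_i.
\]
Apply \eqref{eq:dual} to each row and then Cauchy--Schwarz over $i$. This gives the claimed inequality with
\[
A_1^2=\max_n\frac{Y_n}{\omega_n^2},\qquad
Y_n=\sum_{i\in\I}\big(\mu|g_{i,n}|^2+|u_{i,n}|^2[v_i]_i^2\big).
\]

We have $g_{i,n}=\sum_{n'}\xi_{n'}\omega_{n'}\overline{(R_i)_{n'n}}\,(b_{n'}^i)^*\phi_i$. By (T2) conditionally on the codebooks, and the triangle inequality in $L^{q/2}$,
\begin{equation}\label{eq:g}
\|g_{i,n}\|_{L^q}^2\lesssim q\mu\sum_{n'}|(R_i)_{n'n}|^2\omega_{n'}^2.
\end{equation}

Let $b$ be an independent copy of $b^i$. The $L^q$ norm of $[v_i]_i$ equals that of
\[
v_i^*b=\sum_{n'}\xi_{n'}\omega_{n'}\overline{u_{i,n'}}\,(b_{n'}^i)^*\Pi_{\phi_i}b.
\]
Given $b$, the terms are independent and symmetric. Their variances sum to at most $\|b\|_2^2\sum_{n'}\omega_{n'}^2|u_{i,n'}|^2$, and their moduli are at most $\|b\|_2\|\omega\|_\infty\|u_i\|_\infty\max_{n'}\|b_{n'}^i\|_2$. Apply (T3) and (T1), and then integrate over $b$:
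\begin{equation}\label{eq:v}
\big\|[v_i]_i\big\|_{L^q}^2\lesssim q\mu k_i\sum_{n'}|u_{i,n'}|^2\omega_{n'}^2+q^2\mu^2k_i^2\,\frac{\rho D}N\,\frac{\rho_i}N.
\end{equation}
The last term equals $\rho_ik_i\,(q\mu D/N)(q\mu\rho k_i/N)$, which is $\lesssim\epsilon^4d_i$ by \eqref{eq:d}.

Summing \eqref{eq:g} and \eqref{eq:v} over the users and using \eqref{eq:omega},
\[
\|Y_n\|_{L^{q/2}}\lesssim q\mu\sum_{n'}J_{nn'}\omega_{n'}^2+\epsilon^4\psi_n\lesssim\epsilon^2\omega_n^2.
\]
The lemma follows from (T1).
\end{proof}

\subsection{Bounding the normal part}
\begin{lem}\label{lem:normal}
The variable $A_2=\max_{i\le r}\sqrt{\mu/d_i}\,\Lambda_i(\Xi_i)$ satisfies $\|A_2\|_{L^q}\lesssim\epsilon$.
\end{lem}
\begin{proof}
Fix a user, active or not, and drop its index. By (T1) it suffices to prove
\begin{equation}\label{eq:goal}
\|\Lambda(\Xi)^2\|_{L^{q/2}}\lesssim\bar q\,d\,D/N.
\end{equation}
Let $\Sigma=\sum_n\omega_n^2b_nb_n^*$. The entries of $\Xi\Xi^*$ are $\xi_n\xi_{n'}\omega_n\omega_{n'}b_n^*b_{n'}$. Split this matrix into its diagonal part $E_{\rm d}$ and its off-diagonal part $E_{\rm o}$. By (T1), (T3) and \eqref{eq:omega},
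\begin{equation}\label{eq:Sigma}
\big\|\,\|E_{\rm d}\|\,\big\|_{L^{q/2}}\lesssim\frac{\mu\rho kD}N,\qquad
\big\|\,\|\Sigma\|\,\big\|_{L^{q/2}}\lesssim D+q\,\frac{\mu\rho kD}N\lesssim D.
\end{equation}

\emph{The first term of $\Lambda^2$.} For fixed $\tau$, the squared coefficients of the sign sum $a(\tau)^*\Xi\phi$ add up to $\phi^*\Sigma\phi/N$. By (T2), \eqref{eq:Sigma}, Lemma~\ref{lem:atoms}(a) and (T1), the $L^{q/2}$ norm of $s\sup_\tau|a(\tau)^*\Xi\phi|^2$ is $\lesssim qsD/N\le qdD/N$.

\emph{The diagonal.} We have $x^*E_{\rm d}x\le\|x\|_\infty^2\tr\Sigma$, so $|E_{\rm d}|_p\le k\|\Sigma\|/N$. Put $E_{\rm d}$ into $E_1$ if $\mu\rho\le s$, and into $E_2$ otherwise. By \eqref{eq:Sigma}, its contribution is $\lesssim\min\{s,\mu\rho\}kD/N\le dD/N$.

\emph{The off-diagonal part for $m=1$.} We put $E_{\rm o}$ into $E_2$. Applying Lemma~\ref{lem:atoms}(a) in each variable,
\[
|E_{\rm o}|_1\le\sup_{\tau,\tau'}|a(\tau)^*E_{\rm o}a(\tau')|\le4\max_{\tau,\tau'\in\mathcal T}|a(\tau)^*E_{\rm o}a(\tau')|.
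\]
Each $a(\tau)^*E_{\rm o}a(\tau')$ is a chaos of order two in the signs. Its squared coefficients add up to at most
\[
N^{-2}\sum_{n,n'}\omega_n^2\omega_{n'}^2|b_n^*b_{n'}|^2=N^{-2}\|\Sigma\|_F^2\le N^{-2}k\|\Sigma\|^2.
\]
By (T2), \eqref{eq:Sigma} and (T1), the $L^{q/2}$ norm of $s|E_{\rm o}|_1$ is $\lesssim qs\sqrt k\,D/N\le qdD/N$. This proves \eqref{eq:goal} for $m=1$.

\emph{The off-diagonal part for $m\ge2$.} Again we put $E_{\rm o}$ into $E_2$. Condition on the codebooks. Let $\mathcal S=\{x:p\|x\|_2^2+\|x\|_\A^2\le1\}$, and let $X_x$ be the $k\times N$ matrix with columns $\omega_nx_nb_n$. Then $X_x\xi=\Xi^*x$ and $\|X_x\|_F^2=x^*E_{\rm d}x$. Therefore
\[
|E_{\rm o}|_p=\sup_{x\in\mathcal S}\big|\|X_x\xi\|_2^2-\|X_x\|_F^2\big|,\qquad
\sup_{x\in\mathcal S}\|X_x\|_F^2\le\frac{\|E_{\rm d}\|}p,\qquad
\|X_x\|\le\|\Sigma\|^{1/2}\|x\|_\infty.
\]
The last bound holds for all $x\in\C^N$, and $x\mapsto X_x$ is linear.

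We cover $\mathcal S$ by Maurey's empirical method, as in \cite{kmr}. By Lemma~\ref{lem:atoms}(c), $\mathcal S\subseteq3\conv\mathcal D$. Let $0<v\le1$. By Hoeffding's inequality and a union bound over coordinates, every point of $\mathcal S$ is within $v/\sqrt N$ in $\ell_\infty$ of an average of $O(v^{-2}\log N)$ elements of $3\mathcal D$. The logarithm of the covering number at this radius is thus $\lesssim v^{-2}\log^2N$. It is also $\lesssim N\log(3/v)$ by a volume bound, because $\|x\|_\infty\le N^{-1/2}$ on $\mathcal S$. Use the second estimate for $v<1/N$ and the first for $v\ge1/N$. In (T5) we then have $\lambda\lesssim q^2(\|\Sigma\|/N)^{1/2}$.

Integrating over the codebooks with Cauchy--Schwarz and \eqref{eq:Sigma},
\[
s\,\big\|\,|E_{\rm o}|_p\big\|_{L^{q/2}}\lesssim\frac DN\Big(q^4s+q^2s\sqrt{\mu\rho k/p}\Big)\lesssim q^4d\,\frac DN.
\]
The last step is immediate if $p=m$. If $p=s$, it uses $\sqrt{s\mu\rho k}\le s+\mu\rho k$. This proves \eqref{eq:goal}.
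\end{proof}

\subsection{Completing the proof}
Define
\[
\G(Z)=\sum_{i=1}^r\sqrt{d_i}\,\G_i(Z_i),\qquad
\Psi(Z)=\|Z\|_\omega+\frac{\G(Z)}{\sqrt\mu},\qquad
S(Z)=\sum_n\omega_n\big(|\re\B(Z)_n|+|\im\B(Z)_n|\big).
\]
By Proposition~\ref{prop:growth} and Lemma~\ref{lem:tangent}, for all $Z$,
\[
\Big|\sum_n\xi_n\omega_n\B(Z)_n\Big|\lesssim A_1\|Z\|_\omega+\sum_i\Lambda_i(\Xi_i)\,\G_i(Z_i)\le(A_1+A_2)\Psi(Z).
\]
The set $\mathcal Z=\{Z/\Psi(Z):Z\ne0\}$ is deterministic, and it is bounded by \eqref{eq:frob}. Apply (T4) on this set to the real and imaginary parts of $\omega_n\B(Z)_n$. Since $S$ is positively homogeneous, Lemmas~\ref{lem:tangent} and~\ref{lem:normal} give
\[
\Big\|\sup_{Z\ne0}\frac{|S(Z)-\E S(Z)|}{\Psi(Z)}\Big\|_{L^q}\lesssim\epsilon.
\]
By \eqref{eq:mean}, $\E S(Z)\gtrsim\|Z\|_\omega$. Markov's inequality now shows that, with probability at least $1-e^{-q}\ge1-\delta$,
\begin{equation}\label{eq:event}
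\|Z\|_\omega\le CS(Z)+C\epsilon\,\Psi(Z)\qquad\text{for all }Z.
\end{equation}

On this event, let $\widehat H=H+Z$ be feasible with $F(\widehat H)\le F(H)+\vartheta$. By the definition of $\G_i$ and \eqref{eq:linear}, $\G(Z)\le\vartheta+C\sqrt\mu\|Z\|_\omega$. Hence $\Psi(Z)\le\vartheta+C\|Z\|_\omega$. Feasibility gives $\|\B(Z)\|_2\le2\eta$, so $S(Z)\lesssim\|\omega\|_2\,\eta\lesssim\sqrt D\,\eta$. For $\epsilon$ small enough, \eqref{eq:event} yields
\[
\|Z\|_\omega\lesssim\sqrt D\,\eta+\vartheta.
\]
Together with \eqref{eq:frob} and $D\ge1$, this is \eqref{eq:stable}. Taking $\eta=\vartheta=0$ gives exact recovery and uniqueness.\qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
For fixed $b\in\C^k$ and $f$ uniform on the unit sphere, $\E_f|f^Tb|^q\le(Cq\|b\|_2^2/k)^{q/2}$. Since $\|b^i\|_2^2\le\mu_+k_i$, we get $\E_{f_i}\E_{b^i}|f_i^Tb^i|^q\le(Cq\mu_+)^{q/2}$. By Markov's inequality and a union bound, incoherence holds with $\mu=C_0\mu_+q$ except with probability at most $re^{-q}\le\delta$ over the messages.

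The entries $h_{i,n}$ and $\sigma_{i,n}$ are linear in the phases $\sgn c_l^i$. Their squared coefficients add up to $\|c^i\|_2^2/N$ and, by \eqref{eq:U}, to at most $Cs_i/N$. Also $\|h_i\|_2^2\ge\|c^i\|_2^2/8$. Hoeffding's inequality and a union bound over at most $2rN$ entries give $\max_i\rho_i\le C_0q$, except with probability at most $\delta$.

Condition on these two events. For $m=1$ we have $d_i\lesssim\mu\rho\,(k_i+s_i\sqrt{k_i})$. For $m\ge2$ we have $d_i\le\mu\rho\,(k_i+s_i+s_i\sqrt{k_i/m})$. Since $\mu^2\rho\lesssim\mu_+^2q^3$, conditions \eqref{eq:cor1} and \eqref{eq:cor2} imply \eqref{eq:main} and \eqref{eq:hier}, respectively.\qed

\section{Proof of Proposition~\ref{prop:converse}}\label{app:converse}
(a) Suppose that $H$ is a minimizer. Then there is $\lambda\in\C^N$ such that each $W_i=\sum_n\lambda_ne_n(b_n^i)^*$ is a subgradient of $\beta_i\|\cdot\|_\A$ at $H_i$. Appendix~\ref{app:growth} shows that $\|H_i\|_\A=\|c^i\|_1$. Hence
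\[
\sup_\tau\|W_i^*a(\tau)\|_2\le\beta_i,\qquad
\re\sum_lc_l^i\,\phi_i^*W_i^*a(\tau_l^i)=\beta_i\|c^i\|_1.
\]
This forces $W_i^*a(\tau_l^i)=\beta_i\,\overline{\sgn c_l^i}\,\phi_i$, and in particular $\lambda\ne0$. Let $o_{i,1},\dots,o_{i,k_i-1}$ be an orthonormal basis of $\phi_i^\perp$. Then
\begin{equation}\label{eq:system}
\sum_n\bar\lambda_n\,e^{-\mathrm j2\pi n\tau_l^i}\,o_{i,t}^*b_n^i=0\qquad\text{for all }i,l,t.
\end{equation}

We show that \eqref{eq:system} almost surely has only the zero solution. Since $N\le\sum_is_i(k_i-1)$, the indices $n$ can be partitioned into possibly empty intervals $I_{i,t}$ with $|I_{i,t}|\le s_i$. Consider the codebooks with $b_n^i=o_{i,t}$ for $n\in I_{i,t}$ and all other rows zero. For them, \eqref{eq:system} splits into Vandermonde systems with $s_i$ distinct nodes and at most $s_i$ unknowns, so it has rank $N$. Some $N\times N$ minor of \eqref{eq:system} is therefore a nonzero polynomial in the codebook entries. Such a polynomial is almost surely nonzero at independent non-atomic variables. The system does not involve the weights $\beta_i$, so (a) follows.

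(b) Give every user the channel $h=\sum_{l=0}^{s-1}a(l/s)$. Its delays are separated, and $h_n=0$ unless $s$ divides $n$. It has at most $N/s+1$ nonzero entries, so $s/2\le\rho_i\lesssim s$. The linear map $(v_i)_i\mapsto\B\big((hv_i^T)_i\big)$ has rank at most $N/s+1<\sum_ik_i$, so its kernel contains a nonzero $(v_i)_i$. For small $t\ne0$, the tuple $\big(h(f_i+tv_i)^T\big)_i$ differs from $H$ and gives the same $y$. It belongs to the model after the messages are normalized and the gains rescaled.\qed

\end{document}
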